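# A Short Proof of the Regret and Fit Bounds for "Thing-Adaptive" Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fog nodes in the Internet of Things (IoT) must commit to offloading decisions before delays and demands are known. For this task, Chen, Ling, Shen, and Giannakis proposed the thing-adaptive online saddle-point (TAOSP) method and bounded its dynamic regret and fit. This paper gives a short, self-contained proof of their theorem. The algorithm, the stepsizes, and the assumptions are unchanged: convex losses and constraints with bounded gradients, a compact convex decision set, and feasible per-slot problems. The proof rests on the fact that the multipliers never leave the ball on whose boundary they are initialized, after which only telescoping sums remain. For horizon $T$ and accumulated variation $V$ of the per-slot minimizers, it gives regret $\mathcal O(T^{7/8}+T^{5/8}V)$ and fit $\mathcal O(T^{15/16}+T^{3/4}\sqrt V)$. These bounds imply the original ones, and both are sublinear when $V=o(T^{3/8})$, whereas $V=o(T^{1/8})$ was required before.**

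***Index Terms*—Adaptive stepsize, dynamic regret, fog computing, long-term constraints, online convex optimization.**

## I. Introduction

Fog computing serves IoT workloads on nodes close to the devices that generate them. The nodes differ widely in capacity, and their loads are hard to forecast. Online convex optimization (OCO) with long-term constraints is a natural model, since work left unserved in one slot may be made up later. In this model, Chen *et al.* [1] introduced TAOSP, which gives each coordinate its own learning rate. Their main result [1, Th. 1] shows that the method is asymptotically optimal and feasible on average if the per-slot minimizers move slowly.

Regret against a moving comparator goes back to [2]. Long-term constraints were handled through a regularized Lagrangian in [3] and [4], and dynamic regret and fit under time-varying constraints were studied in [5]. TAOSP combines the dual step of [3] with the diagonal AdaGrad step of [6] and [7]. Its analysis in [1] takes four lemmas and two propositions, and imports a further lemma from [6]. Much of that effort addresses a coupling: the primal stepsizes depend on the multipliers, which in turn depend on the primal iterates. We know of no shorter proof of this theorem.

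The tools we use have appeared in analyses of other algorithms. The closest precedent is due to Yi *et al.* [8, Lemma 2], who show that a regularized multiplier is at most a bound on the constraint values divided by the regularization weight. Their method has nonadaptive stepsizes, and their analysis, like that of [1], carries a free comparison multiplier. Telescoping the squared multiplier is the drift argument of [9] and [10]. Sinha and Vaze [11] combine a drift argument with AdaGrad to obtain regret and violation from one inequality; see [12] and [13] for dynamic versions. Yu *et al.* [14] write the violation as the final dual variable plus the accumulated regularization. The algorithms of [11]–[14] attain better rates in their respective settings, but they use scalar stepsizes and different dual updates, so their guarantees do not cover TAOSP.

Against this background, the contributions are as follows.

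1) We prove [1, Th. 1] from two short lemmas, one for each update. The proof needs no comparison multiplier, no absorption of multiplier-dependent error terms, and no lower bound on $T$ (Section III and Appendices A–C).
2) Under the same assumptions and stepsizes, the coefficient of $V$ in the regret drops from $T^{7/8}$ to $T^{5/8}$, and that of $\sqrt V$ in the fit drops from $T^{7/8}$ to $T^{3/4}$ (Theorem 1).
3) We avoid a bound on the constraint values that is used in [1] but does not follow from its assumptions (Remark 2).

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\|\mathbf y\|_{\mathbf A}^2:=\mathbf y^\top\mathbf A\mathbf y$. Superscripts index entries. Vectors are compared entry by entry, and $[\mathbf a]^+$ is the positive part of $\mathbf a$.

## II. Online Fog Computing With Long-Term Constraints

This section recalls the model and the metrics of [1].

### A. Problem Setup

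Let $\mathcal X\subseteq\mathbb R^m$ be closed and convex. In slot $t=1,\dots,T$, the learner picks $\mathbf x_t\in\mathcal X$, and then observes a loss $f_t:\mathbb R^m\to\mathbb R$ and a constraint function $\mathbf g_t:\mathbb R^m\to\mathbb R^I$. In a fog network, $\mathbf x_t$ lists the amounts of work offloaded and processed, $f_t$ is the delay, and $g_t^j$ is the inflow minus the service at node $j$. The analysis in [1] takes $m=I$, which is not needed here.

### B. Performance Metrics

As in [1], the per-slot problems are taken to be feasible, and the benchmark is a sequence

$$\mathbf x_t^*\in\arg\min\{f_t(\mathbf x):\ \mathbf x\in\mathcal X,\ \mathbf g_t(\mathbf x)\le\mathbf 0\}. \tag{1}$$

Its accumulated variation is $V:=\sum_{t=2}^T\|\mathbf x_t^*-\mathbf x_{t-1}^*\|$. The sum in [1] also has a term for $t=1$, and omitting it only strengthens our bounds. The dynamic regret and fit are

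$$\mathrm{Reg}_T^{\rm d}:=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big),\qquad \mathrm{Fit}_T^{\rm d}:=\bigg\|\Big[\sum_{t=1}^T\mathbf g_t(\mathbf x_t)\Big]^+\bigg\|. \tag{2}$$

## III. Analysis of the Thing-Adaptive Method

We first describe TAOSP and its known guarantee, and then state the two lemmas and the theorem.

### A. Algorithm and Known Guarantee

Start from $\mathbf x_1\in\mathcal X$ and $\boldsymbol\lambda_1\ge\mathbf 0$. For a constant $\delta>0$, let

$$\mathbf p_t:=\nabla f_t(\mathbf x_t)+\sum_{j=1}^I\lambda_t^j\nabla g_t^j(\mathbf x_t),\qquad A_t^{ii}:=\Big(\delta+\sum_{\tau=1}^t(p_\tau^i)^2\Big)^{1/2}. \tag{3}$$

Let $\mathbf A_t$ be the diagonal matrix with entries $A_t^{ii}$, denoted $\mathbf H_t^{1/2}$ in [1]. The TAOSP updates are

$$\mathbf x_{t+1}=\mathcal P_t\big(\mathbf x_t-\eta\mathbf A_t^{-1}\mathbf p_t\big) \tag{4}$$

$$\boldsymbol\lambda_{t+1}=\big[\boldsymbol\lambda_t+\mu(\mathbf g_t(\mathbf x_t)-\theta\boldsymbol\lambda_t)\big]^+ \tag{5}$$

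where $\mathcal P_t$ is the projection onto $\mathcal X$ in the norm $\|\cdot\|_{\mathbf A_t}$. For nonsmooth functions, $\nabla$ denotes a chosen subgradient. The assumptions are those of [1].

**A1:** All $f_t$ and $g_t^j$ are convex.

**A2:** On $\mathcal X$, the $i$th entries of all $\nabla f_t$ and $\nabla g_t^j$ are at most $G_i$ in absolute value, and $G:=\sum_{i=1}^mG_i>0$.

**A3:** The diameter of $\mathcal X$ is at most $R$, where $R>0$.

The parameters are also those of [1]:

$$\eta=\frac R{\sqrt2},\qquad \mu=\frac{T^{-5/8}}{RG},\qquad \theta=RG\,T^{-1/8},\qquad \Lambda:=4\sqrt{I+1}\,T^{1/8}. \tag{6}$$

For $\delta=\mathcal O(1)$ and $\|\boldsymbol\lambda_1\|=\Lambda$, the guarantee of [1, Th. 1] is

$$\mathrm{Reg}_T^{\rm d}\le\epsilon_2T^{5/8}+\epsilon_1V+\epsilon_0,\qquad \mathrm{Fit}_T^{\rm d}=\mathcal O\big(\max\{T^{15/16},\,T^{7/8}\sqrt V\}\big) \tag{7}$$

with $\epsilon_0=\mathcal O(T^{1/2})$, $\epsilon_1=\mathcal O(T^{7/8})$, and $\epsilon_2=\mathcal O(T^{1/4})$. Throughout, $\mathcal O(\cdot)$ denotes an upper bound whose constant depends only on $R$, $G$, $I$, $m$, and a bound on $\delta$.

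### B. Dynamic Regret and Fit Bounds

By A1–A3, each of $f_t$ and $g_t^j$ varies by at most $RG$ over $\mathcal X$. Since $\mathbf g_t(\mathbf x_t^*)\le\mathbf 0$, the centered constraint value $\mathbf v_t:=\mathbf g_t(\mathbf x_t)-\mathbf g_t(\mathbf x_t^*)$ therefore satisfies

$$\mathbf g_t(\mathbf x_t)\le\mathbf v_t,\qquad \|\mathbf v_t\|\le\sqrt I\,RG\le\theta\Lambda. \tag{8}$$

Moreover, $\mu\theta=T^{-3/4}\le1$. Hence the vector inside the brackets in (5) is dominated by a convex combination of $\boldsymbol\lambda_t$ and $\mathbf v_t/\theta$, and the latter lies in the ball of radius $\Lambda$. This confines the multipliers, whatever the primal iterates do.

*Lemma 1:* Under A1–A3 and (6), if $\|\boldsymbol\lambda_1\|\le\Lambda$, then $\|\boldsymbol\lambda_t\|\le\Lambda$ for all $t\le T+1$, and

$$\theta\sum_{t=1}^T\|\boldsymbol\lambda_t\|^2\le\sum_{t=1}^T\boldsymbol\lambda_t^\top\mathbf v_t+\frac{\|\boldsymbol\lambda_1\|^2}{2\mu}+2\mu\theta^2\Lambda^2T. \tag{9}$$

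*Proof:* See Appendix A. ∎

The second lemma concerns only the primal step, and holds for arbitrary vectors $\mathbf p_t$. It is the AdaGrad estimate [6], [7] with the moving comparator of [2], and it condenses the primal computations of [1].

*Lemma 2:* Under A3, the update (4) with $\eta=R/\sqrt2$ satisfies

$$\sum_{t=1}^T\mathbf p_t^\top(\mathbf x_t-\mathbf x_t^*)\le\sqrt2\,(R+V)\operatorname{tr}\mathbf A_T. \tag{10}$$

*Proof:* See Appendix B. ∎

Adding (9) and (10) leads to the main result.

*Theorem 1:* Suppose that A1–A3 hold and that the problems (1) are feasible. Run TAOSP with the parameters (6), any $T\ge1$ and $\delta>0$, and any $\boldsymbol\lambda_1\ge\mathbf 0$ with $\|\boldsymbol\lambda_1\|\le\Lambda$. With $K:=m\sqrt\delta+4(I+1)G\,T^{5/8}$, we have

$$\mathrm{Reg}_T^{\rm d}\le B:=\sqrt2\,(R+V)K+\frac{RG}2\|\boldsymbol\lambda_1\|^2T^{5/8}+32(I+1)RG\,T^{3/8} \tag{11}$$

$$\mathrm{Fit}_T^{\rm d}\le4\sqrt{I+1}\,RG\,T^{3/4}+\sqrt{RG\,T^{7/8}\,(B+RGT)}. \tag{12}$$

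In particular, for $\delta=\mathcal O(1)$,

$$\mathrm{Reg}_T^{\rm d}=\mathcal O\big(T^{7/8}+T^{5/8}V\big),\qquad \mathrm{Fit}_T^{\rm d}=\mathcal O\big(T^{15/16}+T^{3/4}\sqrt V\big). \tag{13}$$

*Proof:* See Appendix C. ∎

*Remark 1 (Relation to the original statement):* The bounds (13) give (7) with $\epsilon_2=\mathcal O(T^{1/4})$, $\epsilon_1=\mathcal O(T^{5/8})$, and $\epsilon_0=0$. Both metrics are $o(T)$ when $V=o(T^{3/8})$. In [1], the regret bound in (7) is abbreviated to $\mathcal O(T^{7/8}V)$. That form presumes that $V$ is bounded away from zero, and it then follows from (13) as well. It cannot be read literally at $V=0$: for $\mathcal X=[0,1]$, $f_t(x)=x$, $g_t\equiv0$, and $x_1=1$, the regret is at least one.

*Remark 2 (What has been removed):* The proof in [1] controls the multipliers twice. Its Proposition 2 discards the damping in (5) and obtains $\|\boldsymbol\lambda_t\|=\mathcal O(T^{3/8})$. Its Proposition 1 absorbs a term of order $(\sum_t\|\boldsymbol\lambda_t\|^2)^{1/2}$, using a large initial multiplier and a sufficiently large $T$. The one-line induction in Lemma 1 replaces both. The saddle-point gap and the maximization over a free multiplier also disappear, because the fit comes from summing (5).

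In addition, [1, eqs. (20) and (37)] use $\|\mathbf g_t(\mathbf x_t)\|\le RG$. A very negative constant constraint satisfies A1–A3 and violates this bound. The centering in (8) makes the bound unnecessary.

*Remark 3 (Sharpness):* The exponent $15/16$ cannot be lowered for the parameters (6). Take $m=I=R=G=\delta=1$, $\mathcal X=[0,1]$, $f_t(x)=-x$, and $g_t(x)=\varepsilon x$ with $\varepsilon=T^{-1/16}/2$. Then $V=0$, and (5) gives $\lambda_t\le(1-T^{-3/4})^{t-1}\Lambda+\varepsilon/\theta$. Since $\varepsilon^2/\theta=1/4$, for large $T$ we have $p_t=-1+\varepsilon\lambda_t\le-1/2$ whenever $t\ge T/2$. The stepsize is at least $\eta/K\ge\eta T^{-5/8}/9$ by (19) below, so $x_t=1$ for all $t\ge3T/4$. Thus $\mathrm{Fit}_T^{\rm d}\ge T^{15/16}/8$ for large $T$.

## IV. Conclusion

The dual update of TAOSP is a clipped moving average, so its multipliers can be bounded before the primal step is analyzed. The two updates can then be treated separately. Under the original assumptions and stepsizes, this gives a short proof of the regret and fit guarantee of [1], with a milder dependence on the variation of the minimizers. We have not determined the best possible dependence on that variation.

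## Appendix A
## Proof of Lemma 1

Comparing entries shows that

$$\mathbf a\le\mathbf b\quad\Longrightarrow\quad\|[\mathbf a]^+\|\le\|\mathbf b\|. \tag{14}$$

Hence (5) and (8) give

$$\|\boldsymbol\lambda_{t+1}\|\le\|\boldsymbol\lambda_t+\mu(\mathbf v_t-\theta\boldsymbol\lambda_t)\|\le(1-\mu\theta)\|\boldsymbol\lambda_t\|+\mu\theta\Lambda \tag{15}$$

and $\|\boldsymbol\lambda_t\|\le\Lambda$ follows by induction. Consequently $\|\mathbf v_t-\theta\boldsymbol\lambda_t\|\le2\theta\Lambda$, and squaring the first inequality in (15) yields

$$\|\boldsymbol\lambda_{t+1}\|^2-\|\boldsymbol\lambda_t\|^2\le2\mu\big(\boldsymbol\lambda_t^\top\mathbf v_t-\theta\|\boldsymbol\lambda_t\|^2\big)+4\mu^2\theta^2\Lambda^2.$$

Summing over $t$ and dividing by $2\mu$ proves (9). ∎

## Appendix B
## Proof of Lemma 2

Set $\mathbf A_0:=\mathbf 0$ and $\mathbf x_0^*:=\mathbf x_1^*$. Write $a_t:=\operatorname{tr}\mathbf A_t$ and $D_t:=\|\mathbf x_{t+1}-\mathbf x_t^*\|_{\mathbf A_t}^2$, so that $a_0=D_0=0$. Fix $t\ge1$, and let $\mathbf y:=\mathbf x_t-\mathbf x_t^*$ and $\mathbf z:=\mathbf x_t-\mathbf x_{t-1}^*$. Both have norm at most $R$.

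The projection $\mathcal P_t$ fixes $\mathbf x_t^*$ and is nonexpansive in $\|\cdot\|_{\mathbf A_t}$. Thus $D_t\le\|\mathbf y-\eta\mathbf A_t^{-1}\mathbf p_t\|_{\mathbf A_t}^2$, that is,

$$2\eta\,\mathbf p_t^\top\mathbf y\le\|\mathbf y\|_{\mathbf A_t}^2-D_t+\eta^2\,\mathbf p_t^\top\mathbf A_t^{-1}\mathbf p_t. \tag{16}$$

The diagonal matrices $\mathbf A_{t-1}$ and $\mathbf A_t-\mathbf A_{t-1}$ are nonnegative, so their spectral norms are at most their traces. Since $D_{t-1}=\|\mathbf z\|_{\mathbf A_{t-1}}^2$ and $a_{t-1}\le a_T$,

$$\begin{aligned}\|\mathbf y\|_{\mathbf A_t}^2-D_{t-1}&=\mathbf y^\top(\mathbf A_t-\mathbf A_{t-1})\mathbf y+(\mathbf y+\mathbf z)^\top\mathbf A_{t-1}(\mathbf y-\mathbf z)\\&\le R^2(a_t-a_{t-1})+2Ra_T\|\mathbf x_t^*-\mathbf x_{t-1}^*\|.\end{aligned} \tag{17}$$

By (3) and $A_t^{ii}+A_{t-1}^{ii}\le2A_t^{ii}$,

$$\mathbf p_t^\top\mathbf A_t^{-1}\mathbf p_t\le\sum_{i=1}^m\frac{(A_t^{ii})^2-(A_{t-1}^{ii})^2}{A_t^{ii}}\le2(a_t-a_{t-1}). \tag{18}$$

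Substituting (17), (18), and $\eta=R/\sqrt2$ into (16) gives

$$\sqrt2R\,\mathbf p_t^\top(\mathbf x_t-\mathbf x_t^*)\le D_{t-1}-D_t+2R^2(a_t-a_{t-1})+2Ra_T\|\mathbf x_t^*-\mathbf x_{t-1}^*\|.$$

The right-hand sides sum to at most $2R(R+V)a_T$, which proves (10). ∎

## Appendix C
## Proof of Theorem 1

By A2 and Lemma 1, $|p_t^i|\le G_i(1+\sqrt I\Lambda)\le4(I+1)G_iT^{1/8}$, where the last step uses $\sqrt{I(I+1)}\le I+\frac12$. Hence (3) gives

$$\operatorname{tr}\mathbf A_T\le\sum_{i=1}^m\big(\sqrt\delta+4(I+1)G_iT^{5/8}\big)=K. \tag{19}$$

*Regret.* Since $\boldsymbol\lambda_t\ge\mathbf 0$, the function $f_t+\boldsymbol\lambda_t^\top\mathbf g_t$ is convex, with subgradient $\mathbf p_t$ at $\mathbf x_t$. Therefore

$$f_t(\mathbf x_t)-f_t(\mathbf x_t^*)+\boldsymbol\lambda_t^\top\mathbf v_t\le\mathbf p_t^\top(\mathbf x_t-\mathbf x_t^*).$$

Summing over $t$ and applying (9), (10), and (19), we obtain

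$$\mathrm{Reg}_T^{\rm d}+\theta\sum_{t=1}^T\|\boldsymbol\lambda_t\|^2\le\sqrt2\,(R+V)K+\frac{\|\boldsymbol\lambda_1\|^2}{2\mu}+2\mu\theta^2\Lambda^2T=B. \tag{20}$$

This proves (11).

*Fit.* Because $\mathrm{Reg}_T^{\rm d}\ge-RGT$, inequality (20) also gives $\theta\sum_{t=1}^T\|\boldsymbol\lambda_t\|^2\le B+RGT$. Since $[\mathbf a]^+\ge\mathbf a$, the update (5) implies

$$\mathbf g_t(\mathbf x_t)\le\frac{\boldsymbol\lambda_{t+1}-\boldsymbol\lambda_t}\mu+\theta\boldsymbol\lambda_t.$$

Sum over $t$, drop $-\boldsymbol\lambda_1/\mu\le\mathbf 0$, and apply (14). Lemma 1 and the Cauchy–Schwarz inequality then yield

$$\mathrm{Fit}_T^{\rm d}\le\frac{\|\boldsymbol\lambda_{T+1}\|}\mu+\theta\sum_{t=1}^T\|\boldsymbol\lambda_t\|\le\frac\Lambda\mu+\sqrt{\theta T\,(B+RGT)}$$

which is (12). Finally, (13) follows from $K=\mathcal O(T^{5/8})$ and $\|\boldsymbol\lambda_1\|^2\le16(I+1)T^{1/4}$. ∎
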